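# Multiplier Sets in the Discrete Maximum Principle for Nonsmooth Optimal Control Problems with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time control problems with delays, smooth dynamics, velocity sets that are convex near the optimal trajectory, and nonsmooth terminal costs. For free endpoints and Lipschitzian costs, the discrete maximum principle is known to hold with *some* basic subgradient and with *every* Fréchet supergradient of the cost. We ask which sets can occur as the set of all basic subgradients for which it holds. Call a nonempty closed part of the basic subdifferential *detached* if the rest is compact and the convex hull of the rest does not meet this part. We prove that every detached part contains a multiplier. Under a normality condition, this is true also for lower semicontinuous costs and closed endpoint constraints. For free endpoints and Lipschitzian costs we prove the converse: together with compactness and relative convexity, this property characterizes multiplier sets, up to an affine embedding that adds one state variable. We also describe all possible pairs of basic subdifferentials and Fréchet superdifferentials for Lipschitzian functions with a concave directional derivative.

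**Key words and phrases.** Optimal control, discrete-time systems, time delays, maximum principle, transversality conditions, Fermat rule, basic subdifferential, Fréchet superdifferential.

## 1 Introduction

This paper concerns transversality conditions for discrete-time systems with nonsmooth costs. Our model is the Mayer problem $(P)$:

$$\text{minimize }\ \varphi(x(t_1))\quad\text{subject to}\quad x(t_1)\in\Omega \tag{1.1}$$

over the processes $\{x(\cdot),u(\cdot)\}$ of the delayed system

$$x(t+h)=x(t)+hf(t,x(t),x(t-\tau),u(t)),\qquad x(t_0)=x_0\in\mathbb R^n, \tag{1.2}$$

$$u(t)\in U,\qquad t\in T:=\{t_0,t_0+h,\dots,t_1-h\}, \tag{1.3}$$

$$x(t)=c(t),\qquad t\in\{t_0-\tau,\dots,t_0-h\}. \tag{1.4}$$

Here $\tau$ is a positive multiple of the stepsize $h$, the set $\Omega$ is closed, and $\varphi\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous (l.s.c.). Given an optimal process $\{\bar x(\cdot),\bar u(\cdot)\}$ with finite cost, put $\bar\xi(t):=(\bar x(t),\bar x(t-\tau))$ and $\bar x:=\bar x(t_1)$. We make two *standing assumptions* for each $t\in T$: the function $f(t,\cdot,\cdot,u)$ is continuously differentiable near $\bar\xi(t)$ for every $u\in U$, and the set $f(t,x,y,U)$ is convex for all $(x,y)$ near $\bar\xi(t)$.

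Let $f_x(t)$ and $f_y(t)$ be the partial Jacobians at $(t,\bar\xi(t),\bar u(t))$. Each $q\in\mathbb R^n$ determines a solution of the *adjoint system*

$$p(t)=p(t+h)+hf_x(t)^*p(t+h)+hf_y(t+\tau)^*p(t+\tau+h),\quad t\in T,\qquad p(t_1)=-q, \tag{1.5}$$

where the delayed term is omitted if $t+\tau\notin T$. Denote by $\Pi$ the set of those $q$ for which this solution satisfies the *maximum condition*

$$\big\langle p(t+h),\,f(t,\bar\xi(t),u)-f(t,\bar\xi(t),\bar u(t))\big\rangle\le0\quad\text{for all } t\in T,\ u\in U. \tag{1.6}$$

Clearly $\Pi$ is a closed convex cone.

For $\Omega=\mathbb R^n$, Mordukhovich and Shvartsman [9] proved two forms of the discrete maximum principle. If $\varphi$ is Lipschitz continuous around $\bar x$, they read

$$\partial\varphi(\bar x)\cap\Pi\ne\emptyset\qquad\text{and}\qquad\widehat\partial^+\varphi(\bar x)\subset\Pi, \tag{1.7}$$

where $\partial\varphi$ is the basic subdifferential and $\widehat\partial^+\varphi$ is the Fréchet superdifferential. They stressed the contrast between "some" in the first form and "every" in the second. This contrast suggests looking at the whole *multiplier set*

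$$\mathcal M:=\big\{x^*\in\partial\varphi(\bar x)\ \big|\ x^*+\nu\in\Pi\ \text{ for some }\nu\in N(\bar x;\Omega)\big\}, \tag{1.8}$$

where $N(\bar x;\Omega)$ is the basic normal cone, and asking the following question. *Which subsets of $\partial\varphi(\bar x)$, from a single point to the whole set, can be multiplier sets?*

The answer depends on how $\partial\varphi(\bar x)$ can be split by convex surfaces. We call a nonempty closed set $D\subset\partial\varphi(\bar x)$ *detached* if $\partial\varphi(\bar x)\setminus D$ is compact and its convex hull is disjoint from $D$. Theorem 3.3 states that $\mathcal M$ *meets every detached part of* $\partial\varphi(\bar x)$. It requires a normality condition, which is automatic for free endpoints and Lipschitzian costs. For the latter class, Theorem 4.4 gives the converse. If $A\subset\mathbb R^n$ is nonempty and compact, and a compact set $M=A\cap\operatorname{co}M$ meets all detached parts of $A$, then $A\times\{1\}$ and $M\times\{1\}$ are the basic subdifferential and the multiplier set of some problem. For instance, let the subdifferential be a circle together with its center. Then any point of the circle can be the only multiplier, but the center cannot.

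Both conditions in (1.7) have been extended to broad classes of problems; see [7, 8], and [6] for discrete systems on manifolds. The conditions of this kind known to us assert either the existence of one suitable subgradient or the suitability of all Fréchet supergradients. The basic subdifferential is minimal among subdifferentials satisfying natural requirements [5]. Refinements such as upper convex approximations [11] or the linear generalized gradient [13] use additional information about $\varphi$. Our refinement uses only the set $\partial\varphi(\bar x)$. It follows from a sharpened Fermat rule for sums (Theorem 3.2), and it appears to be new even for unconstrained minimization.

The converse requires functions with a prescribed subdifferential. The closest earlier results are due to Henrion [4] and to Daniilidis, Deville and Tapia-García [3]. Henrion realized every compact set up to a homeomorphism, and exactly as a partial subdifferential; the use of extra variables goes back to his work. In [3], compact connected sets with nonempty interior are realized by differentiable functions. We need to prescribe the first-order behavior of the function as well. Theorem 4.2 determines exactly when this is possible for Lipschitzian functions with a concave directional derivative.

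Section 2 collects the tools we need. Section 3 proves the Fermat rule and the maximum principle. Section 4 contains the converse results, a comparison with (1.7), and examples.

We write $\operatorname{co}$, $\operatorname{int}$ and $\operatorname{bd}$ for the convex hull, interior and boundary, $\mathbb B$ for the closed unit ball, and $\mathbb B_r(z):=z+r\mathbb B$. An asterisk on a matrix means transposition. For a nonempty compact set $C$ we put

$$\mu_C(v):=\min_{c\in C}\langle c,v\rangle,\qquad C(v):=\{c\in C\mid\langle c,v\rangle=\mu_C(v)\}.$$

## 2 Tools of Nonsmooth and Convex Analysis

Let $\varphi\colon\mathbb R^n\to(-\infty,\infty]$ be l.s.c. and finite at $\bar x$. The *Fréchet subdifferential* $\widehat\partial\varphi(\bar x)$ is the closed convex set of all $x^*$ such that

$$\varphi(x)\ge\varphi(\bar x)+\langle x^*,x-\bar x\rangle+o(|x-\bar x|).$$

Consider sequences $x_k\to\bar x$ with $\varphi(x_k)\to\varphi(\bar x)$ and $x_k^*\in\widehat\partial\varphi(x_k)$. The *basic subdifferential* $\partial\varphi(\bar x)$ consists of all limits of such $x_k^*$. The *singular subdifferential* $\partial^\infty\varphi(\bar x)$ consists of all limits of $s_kx_k^*$ with $s_k\downarrow0$. Both sets are closed. For the indicator function $\delta_\Omega$, both equal $N(\bar x;\Omega)$.

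The superdifferentials are $\widehat\partial^+\varphi:=-\widehat\partial(-\varphi)$ and $\partial^+\varphi:=-\partial(-\varphi)$. A Lipschitzian function is *upper regular* at a point where they agree.

We use the following standard facts; see [12, Proposition 8.7, Theorem 9.13, Corollary 10.9] and the mean value theorem [1, Theorem 2.3.7].

**(F1)** If $x_k\to\bar x$, $\varphi(x_k)\to\varphi(\bar x)$, and $\partial\varphi(x_k)\ni x_k^*\to x^*$, then $x^*\in\partial\varphi(\bar x)$.

**(F2)** The function $\varphi$ is Lipschitz continuous around $\bar x$ if and only if $\partial^\infty\varphi(\bar x)=\{0\}$. In this case $A:=\partial\varphi(\bar x)$ is nonempty and compact, and $\operatorname{co}A=\operatorname{co}\partial^+\varphi(\bar x)$ is the Clarke generalized gradient. Moreover, for every $\varepsilon>0$,

$$\varphi(x')-\varphi(x)\ge\mu_A(x'-x)-\varepsilon|x'-x|\quad\text{for all } x,x'\text{ near }\bar x.$$

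**(F3)** If $\varphi,g$ are l.s.c. and finite at $\bar x$, and

$$\partial^\infty\varphi(\bar x)\cap\big(-\partial^\infty g(\bar x)\big)=\{0\}, \tag{2.1}$$

then $\partial(\varphi+g)(\bar x)\subset\partial\varphi(\bar x)+\partial g(\bar x)$. The same inclusion holds for $\partial^\infty$.

The definition also gives at once the implication

$$\psi\le\varphi\ \text{ near } x,\quad \psi(x)=\varphi(x)\quad\Longrightarrow\quad\widehat\partial\psi(x)\subset\widehat\partial\varphi(x). \tag{2.2}$$

If $C$ is compact and convex, then the convex function $-\mu_C$ has the subdifferential $-C(v)$ at $v$, and

$$\mu_C(v+w)=\mu_C(v)+\mu_{C(v)}(w)+o(|w|). \tag{2.3}$$

**Definition 2.1** Let $A\subset\mathbb R^n$ be closed. A nonempty closed set $D\subset A$ is a *detached part* of $A$ if $A\setminus D$ is compact and $D\cap\operatorname{co}(A\setminus D)=\emptyset$. For $K\subset A$, we denote by $[K]_A$ the set of $a\in A$ such that every detached part of $A$ containing $a$ meets $K$.

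A nonempty set $A$ is a detached part of itself, and $[K]_A=A$ means that $K$ meets all detached parts. Both notions are invariant under injective affine maps.

**Proposition 2.2** (i) *If $D\ne A$ is a detached part of a closed set $A$, then there is a compact convex set $C$ with $A\setminus D\subset\operatorname{int}C$ and $D\cap C=\emptyset$. In particular, $A\cap\operatorname{bd}C=\emptyset$.*

(ii) *Let $A$ be compact and $\emptyset\ne K\subset A$. Then $a\in[K]_A$ if and only if for every $\varepsilon>0$ there are points $a_1,\dots,a_m\in A$ with $a_m=a$ and*

$$\operatorname{dist}\big(a_j;\operatorname{co}(K\cup\{a_1,\dots,a_{j-1}\})\big)<\varepsilon,\qquad j=1,\dots,m. \tag{2.4}$$

**Proof.** The distance $d$ between the closed set $D$ and the compact set $\operatorname{co}(A\setminus D)$ is positive. Hence $C:=\operatorname{co}(A\setminus D)+(d/2)\mathbb B$ satisfies (i). If such a part $D$ misses $K$, then a chain (2.4) with $\varepsilon<d$ never enters $D$. This proves the "if" part of (ii).

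For the converse, fix $\varepsilon$ and let $R\supset K$ be the set of last points of all chains (2.4). By concatenating chains we see that each point of $A$ at distance less than $\varepsilon$ from $\operatorname{co}R$ belongs to $R$. Thus $R$ is compact and

$$A\setminus R=\{a\in A\mid\operatorname{dist}(a;\operatorname{co}R)\ge\varepsilon\}.$$

This set is either empty or a detached part missing $K$. Therefore $[K]_A\subset R$. □

## 3 Localized Form of the Discrete Maximum Principle

We begin with a lemma whose proof compares $\varphi$ with translates of a cone. This device is familiar from subgradient criteria for Lipschitz continuity; cf. [2]. Here the subgradients are not assumed to be bounded. They only have to avoid one convex surface.

**Lemma 3.1** *Let $\varphi$ be l.s.c. and finite at $z$, let $C\subset\ell\mathbb B$ be a nonempty compact convex set, and let $\rho>0$. Assume that*

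(a) *$\varphi(y)>\varphi(z)+\mu_C(y-z)$ whenever $|y-z|=\rho$;*

(b) *$\partial\varphi(y)\cap\operatorname{bd}C=\emptyset$ whenever $|y-z|<\rho$ and $\varphi(y)\le\varphi(z)+\ell\rho$.*

*Then $\varphi$ is Lipschitz continuous around $z$, and $\partial\varphi(z)\subset C$.*

**Proof.** By lower semicontinuity, inequality (a) holds on the sphere with a uniform margin $\eta>0$. Choose $r\in(0,\rho)$ with $2\ell r<\eta$. Fix $x$ with $|x-z|<r$ and consider

$$\theta(y):=\varphi(y)-\mu_C(y-x),\qquad y\in\mathbb B_\rho(z).$$

Since $\mu_C$ is $\ell$-Lipschitzian, on the sphere we have

$$\theta(y)\ge\varphi(z)+\eta-\ell r>\varphi(z)+\ell r\ge\theta(z).$$

Thus $\theta$ attains its minimum at an interior point $y$. The inequality $\theta(y)\le\theta(z)$ gives $\varphi(y)\le\varphi(z)+\ell\rho$. By (F3), the set $\partial\varphi(y)$ meets $C(y-x)$. If $y\ne x$, then $C(y-x)\subset\operatorname{bd}C$, which contradicts (b).

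Hence $y=x$. So $\varphi(x)$ is finite, and $\varphi(x')\ge\varphi(x)+\mu_C(x'-x)$ for all $x,x'\in\operatorname{int}\mathbb B_r(z)$. Interchanging $x$ and $x'$, we get

$$\varphi(x')-\varphi(x)\le\max_{c\in C}\langle c,x'-x\rangle.$$

It follows that $\varphi$ is $\ell$-Lipschitzian on this open ball and that all its Fréchet subgradients there lie in $C$. Therefore $\partial\varphi(z)\subset C$. □

At a local minimizer of $\varphi+g$, the sum rule (F3) says that $\partial\varphi(\bar x)$ meets $-\partial g(\bar x)$. The next theorem says that each detached part of $\partial\varphi(\bar x)$ does.

**Theorem 3.2** *Let $\varphi,g\colon\mathbb R^n\to(-\infty,\infty]$ be l.s.c., finite at $\bar x$, and satisfy* (2.1). *Let $\bar x$ be a local minimizer of $\varphi+g$, and put $M:=\partial\varphi(\bar x)\cap(-\partial g(\bar x))$.*

(i) *If $C$ is a compact convex set with $M\subset\operatorname{int}C$ and $\partial\varphi(\bar x)\cap\operatorname{bd}C=\emptyset$, then $\varphi$ is Lipschitz continuous around $\bar x$, and $\partial\varphi(\bar x)\subset C$.*

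(ii) *The set $M$ is nonempty and meets every detached part of $\partial\varphi(\bar x)$.*

**Proof.** We may assume that $\bar x=0$, $\varphi(0)=g(0)=0$, and $\varphi+g\ge0$ on $\delta\mathbb B$. As in the perturbation approach to subdifferential calculus [12, Chapter 10], consider

$$W(x):=\min_{|y|\le\delta}\big\{\varphi(x+y)+g(y)+|y|^2\big\}. \tag{3.1}$$

This function is l.s.c. and satisfies $W\le\varphi$ and $W(0)=0$.

Let $x_k\to0$ with $W(x_k)\to0$, and let $y_k$ be minimizers in (3.1) for $x=x_k$. Every cluster point $y$ of $\{y_k\}$ satisfies $\varphi(y)+g(y)+|y|^2\le0$, and so $y_k\to0$. The sequences $\varphi(x_k+y_k)$ and $g(y_k)$ have nonnegative lower limits, and their sum tends to zero. Hence both tend to zero.

For large $k$ and small $w$ we have

$$W(x_k+w)\le\varphi(x_k+y_k+w)+g(y_k)+|y_k|^2,$$

$$W(x_k+w)\le\varphi(x_k+y_k)+g(y_k-w)+|y_k-w|^2,$$

with equalities at $w=0$. By (2.2), each $x_k^*\in\widehat\partial W(x_k)$ satisfies

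$$x_k^*\in\widehat\partial\varphi(x_k+y_k),\qquad -x_k^*-2y_k\in\widehat\partial g(y_k).$$

Passing to the limit and using (2.1), we obtain $\partial W(0)\subset M$ and $\partial^\infty W(0)=\{0\}$. By (F2), the function $W$ is Lipschitz continuous around $0$, and $K:=\partial W(0)$ is a nonempty compact subset of $M$.

Now let $C$ be as in (i). Choose $\varepsilon>0$ with $K+2\varepsilon\mathbb B\subset C$. Applying (F2) to $W$, we get

$$\varphi(y)\ge W(y)\ge\mu_K(y)-\varepsilon|y|\ge\mu_C(y)+\varepsilon|y|\quad\text{for all small } y.$$

Thus assumption (a) of Lemma 3.1 holds at $z=0$ for all small $\rho$. Assumption (b) also holds for all small $\rho$. Otherwise there would be points $y_k\to0$ with $\limsup\varphi(y_k)\le0$ and $\partial\varphi(y_k)\cap\operatorname{bd}C\ne\emptyset$. Then $\varphi(y_k)\to0$ by lower semicontinuity, and (F1) would give $\partial\varphi(0)\cap\operatorname{bd}C\ne\emptyset$. The lemma now yields (i).

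To prove (ii), suppose that a detached part $D$ misses $M$. Then $D\ne\partial\varphi(0)$, since $M\ne\emptyset$. The set $C$ from Proposition 2.2(i) satisfies the assumptions of (i) and is disjoint from $D$. This contradicts $\partial\varphi(0)\subset C$. □

We return to problem $(P)$. An optimal process is called *normal* if

$$\big[x^*\in\partial^\infty\varphi(\bar x),\ \ \nu\in N(\bar x;\Omega),\ \ x^*+\nu\in\Pi\big]\ \Longrightarrow\ x^*=\nu=0. \tag{3.2}$$

If (3.2) fails, the maximum principle holds in abnormal form. By (F2), normality is automatic when $\Omega=\mathbb R^n$ and $\varphi$ is Lipschitz continuous around $\bar x$.

**Theorem 3.3** *Let $\{\bar x(\cdot),\bar u(\cdot)\}$ be a normal optimal process for $(P)$ under the standing assumptions. Then $\partial\varphi(\bar x)\ne\emptyset$. For every detached part $D$ of $\partial\varphi(\bar x)$, the maximum condition* (1.6) *holds along some solution of the adjoint system* (1.5) *with*

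$$-p(t_1)\in D+N(\bar x;\Omega). \tag{3.3}$$

*In other words, $\mathcal M$ meets every detached part of $\partial\varphi(\bar x)$.*

**Proof.** Write $N:=N(\bar x;\Omega)$. For a nonempty finite set $V\subset U$, define $\Pi_V$ in the same way as $\Pi$, but require (1.6) only for $u\in V$. These closed cones decrease as $V$ grows, and their intersection is $\Pi$. By (3.2), the compact sets

$$\big\{(x^*,\nu)\in\partial^\infty\varphi(\bar x)\times N\ \big|\ |x^*|+|\nu|=1,\ x^*+\nu\in\Pi_V\big\}$$

have empty intersection. So there is a finite set $V_0$ such that (3.2) holds with $\Pi_V$ in place of $\Pi$ whenever $V\supset V_0$. Fix such a set $V$.

For $\lambda=(\lambda_{t,v})\in\mathbb R^{T\times V}$ near the origin, let $F(\lambda)$ be the endpoint of the solution to

$$x(t+h)=x(t)+hf(t,\xi(t),\bar u(t))+h\sum_{v\in V}\lambda_{t,v}\big[f(t,\xi(t),v)-f(t,\xi(t),\bar u(t))\big]$$

with the given initial data, where $\xi(t):=(x(t),x(t-\tau))$. Then $F(0)=\bar x$. Choose $\delta>0$ small and put $\Lambda:=\{\lambda\ge0\mid|\lambda|\le\delta\}$. The map $F$ is continuously differentiable around $\Lambda$. By the convexity assumption, each point of $F(\Lambda)$ is the endpoint of a process satisfying (1.2)–(1.4).

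Fix $(s,v)\in T\times V$. Let $z(t)$ be the derivative of $x(t)$ with respect to $\lambda_{s,v}$ at $\lambda=0$. Then $z(t)=0$ for $t\le t_0$, and

$$z(t+h)=z(t)+hf_x(t)z(t)+hf_y(t)z(t-\tau)+h\Delta(t),$$

where $\Delta(s):=f(s,\bar\xi(s),v)-f(s,\bar\xi(s),\bar u(s))$ and $\Delta(t):=0$ for $t\ne s$. Together with (1.5), this gives

$$\begin{aligned}\langle p(t+h),z(t+h)\rangle-\langle p(t),z(t)\rangle={}&h\langle p(t+h),\Delta(t)\rangle+h\langle p(t+h),f_y(t)z(t-\tau)\rangle\\&-h\langle p(t+\tau+h),f_y(t+\tau)z(t)\rangle.\end{aligned}$$

The last two terms cancel after summation over $t\in T$. Hence $\langle q,z(t_1)\rangle=-h\langle p(s+h),\Delta(s)\rangle$, and therefore

$$\Pi_V=\{q\in\mathbb R^n\mid\nabla F(0)^*q\ge0\}. \tag{3.4}$$

Define the l.s.c. function

$$g_0(x):=\min\{|\lambda|^2\mid\lambda\in\Lambda,\ F(\lambda)=x\},\qquad\min\emptyset:=\infty.$$

Suppose that $q\in\widehat\partial g_0(x)$ and that the minimum is attained at $\lambda$ with $|\lambda|<\delta$. For each coordinate vector $e$ and $\sigma\downarrow0$ we have

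$$|\lambda+\sigma e|^2\ge g_0(F(\lambda+\sigma e))\ge|\lambda|^2+\sigma\langle q,\nabla F(\lambda)e\rangle+o(\sigma).$$

Thus $\nabla F(\lambda)^*q\le2\lambda$. Since $g_0(x)\to0$ forces $\lambda\to0$, it follows from (3.4) that $\partial g_0(\bar x)$ and $\partial^\infty g_0(\bar x)$ lie in $-\Pi_V$.

By the choice of $V$ we have $N\cap\Pi_V=\{0\}$. So (F3) applies to $g:=g_0+\delta_\Omega$ and gives

$$\partial g(\bar x)\cup\partial^\infty g(\bar x)\subset N-\Pi_V.$$

Using the choice of $V$ again, we see that $\varphi$ and $g$ satisfy (2.1). The point $\bar x$ minimizes $\varphi+g$, because $g\ge0=g(\bar x)$ and $g$ is finite only at feasible endpoints. By Theorem 3.2(ii), $\partial\varphi(\bar x)\ne\emptyset$, and for each detached part $D$ the closed set

$$S_V:=\{(x^*,\nu)\in D\times N\mid x^*+\nu\in\Pi_V\}$$

is nonempty.

This set is bounded. Otherwise, dividing an unbounded sequence of its elements by their norms, we would obtain in the limit a nonzero pair in $\partial^\infty\varphi(\bar x)\times N$ whose sum lies in $\Pi_V$. The nonempty compact sets $S_V$, $V\supset V_0$, decrease as $V$ grows, and so they have a common point $(x^*,\nu)$. Then $x^*\in D$ and $x^*+\nu\in\Pi$, as required. □

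The choice $D=\partial\varphi(\bar x)$ gives the usual subdifferential form of the discrete maximum principle. Other choices give the following.

**Corollary 3.4** *In the setting of Theorem 3.3, let $\Omega=\mathbb R^n$ and let $\varphi$ be Lipschitz continuous around $\bar x$. Then the numbers $\operatorname{dist}(x^*;\operatorname{co}\mathcal M)$, $x^*\in\partial\varphi(\bar x)$, fill an interval $[0,d]$. If $\partial\varphi(\bar x)$ has zero one-dimensional Hausdorff measure, then* (1.6) *holds with $p(t_1)=-x^*$ for every $x^*\in\operatorname{co}\partial\varphi(\bar x)$.*

**Proof.** Let $d$ be the largest of these distances. If a value $s\in(0,d)$ were omitted, the subgradients at distance greater than $s$ would form a detached part missing $\mathcal M$. Under the last assumption, $[0,d]$ is a Lipschitzian image of a set of zero length. Hence $d=0$ and $\operatorname{co}\partial\varphi(\bar x)=\operatorname{co}\mathcal M\subset\Pi$. □

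## 4 Multiplier Sets via Basic Subgradients and Fréchet Supergradients

We now show that Theorem 3.3 cannot be improved for free endpoints and Lipschitzian costs, if one knows only the set $\partial\varphi(\bar x)$ up to an affine embedding. We work with Lipschitzian functions satisfying

$$\varphi(x)=\mu_B(x)+o(|x|)\quad\text{as } x\to0, \tag{4.1}$$

where $B$ is a nonempty compact convex set. These are the functions that vanish at the origin and have a concave directional derivative there. For them $\widehat\partial^+\varphi(0)=B$.

The first step is to create a prescribed gradient by changing a function on a small ball.

**Lemma 4.1** *Let $K\subset A$ be nonempty compact sets, let $a\in[K]_A$, and put $L:=2+\max_{b\in A}|b|$. Let $w_0\colon\mathbb R^n\to\mathbb R$ be $L$-Lipschitzian, with $w_0(0)=0$, $w_0\le\mu_K$, and $\widehat\partial w_0(y)\subset A$ for all $y$. Then for any $r>0$ and $\varepsilon\in(0,1]$ there is an $L$-Lipschitzian function $w$ such that*

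$$w(y)=w_0(y)\ \text{ for }|y|\ge r,\qquad\widehat\partial w(y)\subset A+2\varepsilon\mathbb B\ \text{ for all } y, \tag{4.2}$$

*and $w$ is affine with gradient $a$ near the origin.*

**Proof.** Take a chain $a_1,\dots,a_m=a$ satisfying (2.4). Put $r_j:=2^{-j}r$, $K_j:=K\cup\{a_1,\dots,a_j\}$, and

$$l_j(y):=\langle a_j,y\rangle+2\varepsilon\max\{|y|-r_j,0\}.$$

We construct by induction $L$-Lipschitzian functions $w_j$ that satisfy (4.2) together with

$$w_j(0)=0,\qquad w_j\le\mu_{K_j}\ \text{ on } r_j\mathbb B. \tag{4.3}$$

The function $w_0$ has these properties. Given $w_{j-1}$, we deduce from (2.4) and (4.3) that

$$l_j(y)=\langle a_j,y\rangle+\varepsilon|y|>\mu_{K_{j-1}}(y)\ge w_{j-1}(y)\quad\text{for }|y|=r_{j-1}. \tag{4.4}$$

Set $w_j:=\min\{w_{j-1},l_j\}$ on $r_{j-1}\mathbb B$ and $w_j:=w_{j-1}$ outside this ball. By (4.4), $w_j=w_{j-1}$ near the sphere $|y|=r_{j-1}$. Hence $w_j$ is $L$-Lipschitzian. By (2.2), each of its Fréchet subgradients is a Fréchet subgradient of $w_{j-1}$ or of $l_j$, and those of $l_j$ lie in $a_j+2\varepsilon\mathbb B$. So (4.2) holds for $w_j$, and (4.3) is immediate.

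At the last step replace $l_m$ by $l_m-\eta$, where $\eta>0$ is so small that $l_m-\eta>w_{m-1}$ on the sphere $|y|=r_{m-1}$. The resulting function $w$ is still $L$-Lipschitzian and satisfies (4.2). Since $w_{m-1}(0)=0$, it equals $\langle a,y\rangle-\eta$ near the origin. □

The next theorem describes, within the class (4.1), all possible pairs of the two sets appearing in (1.7).

**Theorem 4.2** *Let $A,B\subset\mathbb R^n$ be nonempty compact sets, with $B$ convex. A function $\varphi$ that is Lipschitz continuous around the origin and satisfies* (4.1) *and $\partial\varphi(0)=A$ exists if and only if*

$$B=\operatorname{co}(A\cap B)\qquad\text{and}\qquad A=\bigcup_{|v|=1}[A\cap B(v)]_A. \tag{4.5}$$

*In this case $\varphi$ can be chosen Lipschitzian on $\mathbb R^n$, with $|\varphi(x)-\mu_B(x)|\le|x|^2$ for all $x$.*

**Proof.** *Necessity.* By (4.1), the functions $\varphi_r(x):=\varphi(rx)/r$ converge to $\mu_B$ uniformly on bounded sets as $r\downarrow0$.

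Let $b$ be an exposed point of $B$, say $B(v)=\{b\}$, and let $\varepsilon>0$. By (2.3), there is $\rho>0$ such that

$$\mu_B(v+w)-\langle b,w\rangle+\varepsilon|w|>\mu_B(v)\quad\text{for }|w|=\rho.$$

For small $r$, the function $w\mapsto\varphi_r(v+w)-\langle b,w\rangle+\varepsilon|w|$ therefore attains its minimum over $\rho\mathbb B$ at an interior point $w_r$. By (F3), the set $\partial\varphi(r(v+w_r))$ meets $\mathbb B_\varepsilon(b)$. Letting $r\downarrow0$ and then $\varepsilon\downarrow0$, we get $b\in A$ from (F1).

By Straszewicz's theorem, $B$ is the closed convex hull of its exposed points. This gives the first equality in (4.5). It implies that $B(v)=\operatorname{co}(A\cap B(v))$ for every $v$.

Now let $a\in A$, and take $x_k\to0$ and $a_k\in\widehat\partial\varphi(x_k)$ with $a_k\to a$. If $x_k=0$ for infinitely many $k$, then $\langle a,\cdot\rangle\le\mu_B$. In that case $B=\{a\}$, and $a$ belongs to the union in (4.5). Otherwise we may assume that $r_k:=|x_k|>0$ and $v_k:=x_k/r_k\to v$. We claim that $a\in[A\cap B(v)]_A$.

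Suppose that a detached part $D\ni a$ misses $B(v)$. Then $D\ne A$. The set $C$ from Proposition 2.2(i) contains $B(v)=\operatorname{co}(A\cap B(v))$ in its interior. By (2.3), there is $\rho>0$ such that $\mu_B(v+w)-\mu_B(v)>\mu_C(w)$ for $|w|=\rho$. Uniform convergence gives, for large $k$,

$$\varphi_{r_k}(v_k+w)-\varphi_{r_k}(v_k)>\mu_C(w)\quad\text{for }|w|=\rho.$$

This is assumption (a) of Lemma 3.1 at $z=x_k$ with radius $\rho r_k$. Assumption (b) holds for large $k$ by (F1), since $A\cap\operatorname{bd}C=\emptyset$. The lemma gives $a_k\in C$, and hence $a\in C$. This contradicts $D\cap C=\emptyset$ and proves the claim.

*Sufficiency.* Assume (4.5). Since $\mu_B=\mu_{A\cap B}$, it follows from (2.2) that $\widehat\partial\mu_B(x)\subset A$ for all $x$. Choose a sequence $a^k\in A$, $k\ge1$, whose set of cluster points is $A$. Choose unit vectors $v_k$ with $a^k\in[A\cap B(v_k)]_A$. With $L$ as in Lemma 4.1, put

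$$z_k:=2^{-k}v_k,\qquad r_k:=4^{-k-2}/L.$$

The closed balls $\mathbb B_{r_k}(z_k)$ are pairwise disjoint and accumulate only at the origin.

The function $w_0(y):=\mu_B(z_k+y)-\mu_B(z_k)$ satisfies the assumptions of Lemma 4.1 with $K=A\cap B(v_k)$. Let $w^k$ be the function given by that lemma for $a=a^k$, $r=r_k$ and $\varepsilon=1/k$. Define

$$\varphi(x):=\begin{cases}\mu_B(z_k)+w^k(x-z_k)&\text{if } x\in\mathbb B_{r_k}(z_k)\text{ for some } k,\\ \mu_B(x)&\text{otherwise.}\end{cases}$$

On the $k$th ball we have

$$|\varphi(x)-\mu_B(x)|\le2Lr_k\le4^{-k-1}\le|x|^2.$$

Thus $\varphi$ is continuous at the origin. It is locally $L$-Lipschitzian elsewhere, and hence $L$-Lipschitzian on $\mathbb R^n$. The same estimate gives $\widehat\partial\varphi(0)=\widehat\partial\mu_B(0)\subset A$.

The Fréchet subgradients of $\varphi$ lie in $A+(2/k)\mathbb B$ on the $k$th ball and in $A$ outside the balls. Therefore $\partial\varphi(0)\subset A$. The opposite inclusion follows from $\nabla\varphi(z_k)=a^k$. □

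The class (4.1) includes the Lipschitzian costs in both cases singled out in [9, Corollaries 3.2 and 3.3].

**Corollary 4.3** *Let $A\subset\mathbb R^n$ be nonempty and compact, and consider functions $\varphi$ on $\mathbb R^n$ that are Lipschitz continuous around the origin.*

(i) *One has $A=\partial\varphi(0)$ for some $\varphi$ differentiable at $0$ with $\nabla\varphi(0)=b$ if and only if $b$ belongs to every detached part of $A$.*

(ii) *One has $A=\partial\varphi(0)$ for some $\varphi$ upper regular at $0$ if and only if the second equality in* (4.5) *holds with $B=\operatorname{co}A$.*

**Proof.** We may take $\varphi(0)=0$. Assertion (i) is Theorem 4.2 with $B=\{b\}$.

For (ii), note that by (F2) upper regularity is equivalent to $\widehat\partial^+\varphi(0)=\operatorname{co}\partial\varphi(0)$; cf. [9, Proposition 2.1]. Applied to finite nets in $A=\partial\varphi(0)$, this equality gives $\varphi(x)\le\mu_A(x)+o(|x|)$. The reverse estimate is contained in (F2). Conversely, (4.1) with $B=\operatorname{co}A$ gives $\widehat\partial^+\varphi(0)=\operatorname{co}A$. It remains to apply Theorem 4.2. □

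We can now answer the question of Section 1. Let $M\subset A\subset\mathbb R^n$. We call the pair $(A,M)$ *realizable* if there are an injective affine map $\iota\colon\mathbb R^n\to\mathbb R^{n'}$, a problem $(P)$ with $\Omega=\mathbb R^{n'}$ and a locally Lipschitzian cost, and an optimal process satisfying the standing assumptions, such that

$$\partial\varphi(\bar x)=\iota(A),\qquad\mathcal M=\iota(M).$$

**Theorem 4.4** *Let $A\subset\mathbb R^n$ be nonempty and compact, and let $M\subset A$. The pair $(A,M)$ is realizable if and only if $M$ is compact, $A\cap\operatorname{co}M=M$, and $M$ meets every detached part of $A$. In this case one can take $n'=n+1$, $\iota(a)=(a,1)$, and the system*

$$x(t+h)=x(t)+hu(t),\qquad x(t_0)=0,\qquad u(t)\in U, \tag{4.6}$$

*with a compact convex set $U$.*

**Proof.** For a free endpoint we have $\mathcal M=\partial\varphi(\bar x)\cap\Pi$, where $\Pi$ is closed and convex. This gives the necessity of the first two conditions. The third is necessary by Theorem 3.3.

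Conversely, put $\widetilde A:=A\times\{1\}$, $\widetilde M:=M\times\{1\}$, and $B:=\operatorname{co}\widetilde M$. Then $\widetilde A\cap B=\widetilde M\ne\emptyset$. For the last coordinate vector $v$ we have $B(v)=B$, and hence

$$[\widetilde A\cap B(v)]_{\widetilde A}=[\widetilde M]_{\widetilde A}=\widetilde A.$$

So $\widetilde A$ and $B$ satisfy (4.5). Adding $|x|^2$ to the function from Theorem 4.2, we obtain a locally Lipschitzian function $\varphi$ on $\mathbb R^{n+1}$ with

$$\varphi(0)=0,\qquad\varphi\ge\mu_B,\qquad\partial\varphi(0)=\widetilde A.$$

Consider the closed convex cone $Q:=\{u\mid\mu_B(u)\ge0\}$, and take $U:=Q\cap\mathbb B$ in (4.6). All trajectories end in $Q$, where $\varphi\ge0$. Thus $\bar u(t)\equiv0$ is optimal. The adjoint trajectories are constant, and the bipolar theorem gives

$$\Pi=\{q\mid\langle q,u\rangle\ge0\ \text{ for all } u\in Q\}=\{sb\mid s\ge0,\ b\in B\}.$$

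The last cone is closed because $B$ is compact and $0\notin B$. Comparing last coordinates, we conclude that $\mathcal M=\widetilde A\cap\Pi=\widetilde A\cap B=\widetilde M$. □

The extra state variable cannot be avoided in general. The pair $A=[0,3]$, $M=[1,2]$ is realizable, but no convex cone in $\mathbb R$ cuts out the middle third of an interval.

Theorem 4.4 shows exactly when the word "some" in the subdifferential maximum principle can be replaced by "every" on the basis of the shape of $\partial\varphi(\bar x)$ alone.

**Corollary 4.5** *Let $A\subset\mathbb R^n$ be nonempty and compact.*

(i) *The only realizable pair $(A,M)$ is $(A,A)$ if and only if each open half-space meeting $A$ contains a detached part of $A$.*

(ii) *For $a\in A$, the pair $(A,\{a\})$ is realizable if and only if $a$ belongs to every detached part of $A$.*

**Proof.** Let $(A,M)$ be realizable with $M\ne A$. A point of $A\setminus M$ lies outside $\operatorname{co}M$, so it lies in an open half-space missing $M$. This half-space contains no detached part. Conversely, let an open half-space $G$ meet $A$ and contain no detached part. Then $M:=A\setminus G\ne A$ satisfies the conditions of Theorem 4.4. This proves (i), and (ii) is a special case of that theorem. □

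Our converse results have two limitations. With a nonconvex endpoint set, the equality $\mathcal M=\partial\varphi(\bar x)\cap\operatorname{co}\mathcal M$ is no longer guaranteed; Theorem 3.3 still applies to normal processes, but we do not describe all multiplier sets in that case. Also, Theorem 4.2 does not describe the pairs $(\partial\varphi(0),\widehat\partial^+\varphi(0))$ outside the class (4.1).

We close with two examples. The first shows that detached parts cannot be replaced by connected components, and that zero length in Corollary 3.4 cannot be replaced by total disconnectedness.

**Example 4.6** Let $q_1,q_2,\dots$ enumerate the rationals in $(0,1)$. Put

$$s(y):=\sum_{q_k\le y}2^{-k}q_k,\qquad s_-(y):=\sum_{q_k<y}2^{-k}q_k,$$

$$A:=\big\{(x,y)\in\mathbb R\times[0,1]\ \big|\ 2y-|x|\in\{s_-(y),s(y)\}\big\}.$$

Here $0\le s_-(y)\le s(y)\le y$. The set $A$ is compact, since $s_-$ and $s$ are the one-sided limits of a monotone function.

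For each $k$, the continuous function $2y-|x|$ omits the interval $(s_-(q_k),s(q_k))$ on $A$. Its values lie below this interval when $y<q_k$ and above it when $y>q_k$. So a connected subset of $A$ lies on one horizontal line, which contains at most four points of $A$. Hence $A$ is totally disconnected.

Let $0\le y<y'\le y+\eta$ and $(x',y')\in A$. Then $|x'|\le2y'-s(y)$. Thus $(x',y')$ lies within $3\eta$ of the segment joining the points $(\pm(2y-s(y)),y)\in A$. Starting from the origin and moving up in steps of at most $\eta$, we obtain $[\{0\}]_A=A$ from Proposition 2.2(ii). By Corollary 4.5(ii), the pair $(A,\{0\})$ is realizable. The subdifferential is uncountable and totally disconnected, yet it contains exactly one multiplier.

The second example compares Theorem 3.3 with the two conditions in (1.7).

**Example 4.7** Consider system (4.6) in $\mathbb R^2$ with a free endpoint, $U=[0,1]\times\{0\}$, and

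$$\varphi(x):=\min\{|x|-2x_1,\ x_1\}.$$

Put $e:=(1,0)$ and $\Gamma:=\{v\mid|v|=1,\ v_1\ge1/3\}$. Then

$$\partial\varphi(0)=\{e\}\cup(\Gamma-2e),\qquad\widehat\partial^+\varphi(0)=\{e\}.$$

The second equality holds because $\varphi(x)\le x_1$, with equality on a cone whose convex hull is the plane.

For the control $\bar u(t)\equiv0$ we have $\Pi=\{q\mid q_1\ge0\}$. Since $e\in\Pi$, this control satisfies both conditions in (1.7). However, the arc $D:=\Gamma-2e$ is a detached part that misses $\Pi$. So Theorem 3.3 shows that the control is not optimal.

One might try to deduce Theorem 3.3 from the first condition in (1.7) by replacing $\varphi$ with a Lipschitzian majorant $\psi$ such that $\psi(0)=\varphi(0)$ and $\partial\psi(0)\subset D$. In this example no such majorant exists. Indeed, the function $\psi_0(x):=\psi(x)+2x_1$ would satisfy $\partial\psi_0(0)\subset\Gamma$ and $\psi_0(sv)\ge s$ for $v\in\Gamma$ and small $s\ge0$. For each fixed $R>0$ and $v\in\Gamma$, (F2) would give

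$$\psi_0(x)\ge R|x|-\big|R|x|v-x\big|-o(|x|)\ge\langle v,x\rangle-\frac{|x|}{2R}-o(|x|).$$

Since $R$ is arbitrary, it would follow that $\Gamma\subset\widehat\partial\psi_0(0)\subset\partial\psi_0(0)\subset\Gamma$. This is impossible, because the Fréchet subdifferential is convex and $\Gamma$ is not.
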